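# A Rank-or-Majority Condition for Detecting Biasing Attacks on Distributed Estimation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $H_\infty$ detection of biasing attacks on consensus observers in the setting of Deghat, Ugrinovskii, Shames and Langbort: a linear time-invariant plant, a fixed digraph, ideal links, and trusted detectors driven by the observers' innovations. We replace their sufficient condition by a necessary and sufficient one. A detector with a finite $H_\infty$ level exists exactly when every source component of the graph detects the plant collectively, and either its stacked sensor matrix has full column rank or fewer than half of its nodes can be attacked at a time. Without the rank condition, no linear detector tolerates even one attacked node in that component. Our detector is nonlinear and Lipschitz, and its order and message size per node do not depend on the size of the network. For strongly connected graphs and attacks on a fixed, unknown minority of nodes, the infimal level equals that of the centralized attack-free filter.

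## I. Introduction

Consensus allows a network of observers to estimate a state that no node could estimate alone. It also carries the error of one corrupted observer to every node downstream. Deghat, Ugrinovskii, Shames and Langbort [1] modelled this corruption as an unknown input to the observer dynamics, and attached to each node a detector driven by the observer's innovations. Their main theorem gives a detector network with a prescribed $H_\infty$ level whenever certain coupled linear matrix inequalities (LMIs) are feasible. The journal version [2] relaxes the design conditions, adds mitigation and discusses detectability. Decentralized synthesis, time-varying plants and attacks on the detectors are treated in [3], [4]. In these papers the detectors are linear, all nodes may be attacked together, and the design conditions are sufficient ones.

In the model of [1], linearity is a severe restriction. A linear detector that handles an attack on any single node also handles, by superposition, a common attack on all nodes. Some common attacks are invisible unless the sensors jointly measure every state variable. Thus the LMIs of [1] are infeasible, at every level, even for a double integrator whose position is measured at every node.

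This paper determines what arbitrary causal detectors can achieve in that model, given a bound on the number of attacked nodes. Theorem 1 gives the exact solvability condition for every digraph and every such bound, including the unrestricted case of [1]. The attacked set may change with time. Theorem 2 concerns attacks on a fixed minority of each source component. The attack estimates can then be made independent of all disturbances and arbitrarily accurate. If the graph is also strongly connected, the infimal $H_\infty$ level is that of a centralized filter that is never attacked.

Several ingredients have precedents. Splitting an invisible attack into two indistinguishable ones is a standard argument [5], [6], and we claim no novelty for the obstruction when all nodes can be attacked; compare [2, Sec. 6]. Thresholds of one half for relative measurements appear in [7], for an estimator based on $\ell_1$ optimization, and in [8], for constant sensor biases. Signum-based median protocols appear in [9] and are used against sensor attacks in [10]. Clipped innovations with a prescribed decaying threshold are used in [11]. We need a median tracker with a global, arbitrarily small $L_2$ gain on a directed graph, without any bound on the signals. We obtain it by letting the network compute the clipping threshold, much as a quantizer range is adapted in [12]. Recovery of centralized performance by strong coupling is known for Kalman filters [13].

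Section II states the problem. Section III constructs the detector and proves the main results, and Section IV concludes.

*Notation:* A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_2$ is the norm of $L_2[0,\infty)$. For a vector $u$, $|u|$ is its entrywise absolute value and $|u|_1=\sum_i|u_i|$. Dropping a node index means stacking over nodes. The mean of a family $(u_i)$ is $\langle u\rangle$, and $u_i^\perp=u_i-\langle u\rangle$. The letter $c$ denotes constants that do not depend on signals or initial states.

## II. Formulation of the attack detection problem

### A. Network topology

Let $\mathbf G$ be a digraph on $\{1,\dots,N\}$, and let $\mathbf V_i$ be the set of nodes that send to node $i$. The Laplacian is given by $(\mathcal Lu)_i=\sum_{j\in\mathbf V_i}(u_i-u_j)$. Graph matrices act on families of vectors coordinate by coordinate.

A *source component* is a strongly connected component that no edge enters. The nodes outside all source components form the set $\mathbf F$. We use two standard facts.

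**(G1)** For a source component $\mathbf S$ there are $\theta_i>0$ and $\sigma>0$ such that $W=\operatorname{diag}(\theta_i)\mathcal L_{\mathbf{SS}}$ has zero row and column sums and $u'Wu\ge\sigma\|u^\perp\|^2$. Indeed, take $\theta$ to be the positive left null vector of $\mathcal L_{\mathbf{SS}}$. Then $W+W'$ is the Laplacian of a connected undirected weighted graph.

**(G2)** If a node set $\mathbf T$ contains no entire source component, then $-\mathcal L_{\mathbf{TT}}$ is Hurwitz. Indeed, every node of $\mathbf T$ is reachable from outside $\mathbf T$, so $\mathcal L_{\mathbf{TT}}$ is a nonsingular M-matrix.

### B. Background: the observer network

The plant and its measurements are
$$\dot x=Ax+Bw,\quad x(0)=x_0\in\mathbb R^n,\qquad y_i=C_ix+D_iw,\tag{1}$$
with $w\in L_2$. In terms of the disturbances of [1], $w=[\sqrt N\xi',\xi_1',\dots,\xi_N']'$, which reproduces the weighting used there. No rank assumption is made on $D_i$. We write $C_{\mathbf S}$ for the matrices $C_i$, $i\in\mathbf S$, stacked.

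Node $i$ forms the innovations
$$\zeta_i=y_i-C_i\hat x_i,\qquad \bar\zeta_i=-(\mathcal L\hat x)_i,\tag{2}$$
and runs the observer
$$\dot{\hat x}_i=A\hat x_i+g_i+f_i,\quad \hat x_i(0)=0,\qquad g_i=L_i\zeta_i+K_i\bar\zeta_i.\tag{3}$$
The gains $L_i,K_i$ are given, and $f_i$ is the attack input. The errors $e_i=x-\hat x_i$ satisfy
$$\dot e_i=Ae_i-g_i-f_i+Bw,\qquad \zeta_i=C_ie_i+D_iw,\qquad \bar\zeta_i=(\mathcal Le)_i.\tag{4}$$

### C. The attack model

Following [1], choose stable proper $n\times n$ transfer functions $G_i(s)$ with $G_i(0)$ invertible. Consider the tracking loop $\eta_i=-s^{-1}G_i(s)\nu_i$, $\nu_i=\eta_i-f_i$, realized as
$$\dot\omega_i=\Omega_i\omega_i+\Gamma_i\nu_i=\Omega_i^c\omega_i-\Gamma_if_i,\qquad \eta_i=[I\ \,0]\omega_i,\qquad\omega_i(0)=0.\tag{5}$$
The loop is taken to be stable, as in [2], so $\Omega_i^c=\Omega_i+\Gamma_i[I\ \,0]$ is Hurwitz. The map $f_i\mapsto\nu_i$ is then stable and vanishes at $s=0$. Hence $\nu_i\in L_2$ whenever $f_i$ is a constant plus an $L_2$ signal.

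Each source component $\mathbf S$ is assigned an integer $\kappa_{\mathbf S}$ with $0\le\kappa_{\mathbf S}\le|\mathbf S|$.

**Assumption 1.** An admissible attack has $\nu\in L_2$. Moreover, for each source component $\mathbf S$ and almost every $t$, at most $\kappa_{\mathbf S}$ of the vectors $f_i(t)$, $i\in\mathbf S$, are nonzero.

Any number of nodes in $\mathbf F$ may be attacked. The choice $\kappa_{\mathbf S}=|\mathbf S|$ gives the attack class of [1]. An admissible attack is *stationary* if, in each $\mathbf S$, it is confined to a fixed set of at most $\kappa_{\mathbf S}$ nodes. The designer does not know these sets.

### D. The detection problem

A *detector* is a family of causal maps, possibly nonlinear or time-varying. The map at node $i$ computes estimates $\hat e_i,\hat\omega_i$ from the signals (2) of node $i$ and of the nodes from which $i$ is reachable. The restriction to (2) is taken from [1] and matters: a detector supplied with $\hat x_i$ itself could read $f_i$ off (3).

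Our impossibility results cover this whole class. The detectors we construct are time-invariant, globally Lipschitz differential equations that exchange only linear functions of their states along the edges of $\mathbf G$.

Put $z_i=e_i-\hat e_i$ and $\delta_i=\omega_i-\hat\omega_i$. Fix $Q_i>0$ and $\bar Q_i>0$, as in [1, Theorem 1].

**Problem 1.** Find a detector with the following properties.

(i) If $w=0$ and $f=0$, then $z$ and $\delta$ decay exponentially from every initial state of the plant, the observers and the detector.

(ii) With the detector started at zero, there is $P>0$ such that
$$\sum_i\int_0^\infty(\delta_i'Q_i\delta_i+z_i'\bar Q_iz_i)\,dt\le\gamma^2\big(x_0'Px_0+\|w\|_2^2+\|\nu\|_2^2\big)\tag{6}$$
for all $x_0$, all $w\in L_2$ and all admissible attacks.

Inequality (6) is the objective of [1]. It implies that the residual $\hat\eta_i=[I\ \,0]\hat\omega_i$ satisfies $\hat\eta_i-f_i\in L_2$.

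## III. Attack detector design

### A. Reduction to a filtered attack

Define $\varphi_i$ by $\dot\varphi_i=-\varphi_i+f_i$, $\varphi_i(0)=0$. Then $\dot\varphi_i=-(s+1)^{-1}(sI+G_i(s))\nu_i$, so
$$\|\dot\varphi\|_2\le c\|\nu\|_2.\tag{7}$$
Section III-C supplies an estimate $\hat\varphi_i$ of $\varphi_i$. From it, node $i$ computes
$$\begin{aligned}
\hat e_i&=\check e_i-\hat\varphi_i,&\dot{\check e}_i&=A\hat e_i-g_i-\hat\varphi_i+\tilde L_i(\zeta_i-C_i\hat e_i)+\tilde K_i\big(\bar\zeta_i-(\mathcal L\hat e)_i\big),\\
\hat\omega_i&=\check\omega_i-\Gamma_i\hat\varphi_i,&\dot{\check\omega}_i&=\Omega_i^c\hat\omega_i-\Gamma_i\hat\varphi_i.
\end{aligned}\tag{8}$$
An attack-free consensus filter with gains $\tilde L_i,\tilde K_i$ would have errors
$$\dot z_i^0=(A-\tilde L_iC_i)z_i^0-\tilde K_i(\mathcal Lz^0)_i+(B-\tilde L_iD_i)w,\qquad z_i^0(0)=x_0.\tag{9}$$
Write this as $\dot z^0=\mathcal Az^0+\mathcal Bw$, and let $\Delta=\varphi-\hat\varphi$.

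**Lemma 1.** If (8) starts at zero, then
$$z=z^0-(s+1)(sI-\mathcal A)^{-1}\Delta,\qquad \delta_i=-(s+1)(sI-\Omega_i^c)^{-1}\Gamma_i\Delta_i.\tag{10}$$
If $\mathcal A$ is Hurwitz, $w=0$ and $\Delta$ decays exponentially, then $z$ and $\delta$ decay exponentially from any initial state.

*Proof.* We have $z+\Delta=e+\varphi-\check e$ and $\delta_i+\Gamma_i\Delta_i=\omega_i+\Gamma_i\varphi_i-\check\omega_i$. By (4), (5) and (8),
$$\tfrac{d}{dt}(z+\Delta)=\mathcal Az-\Delta+\mathcal Bw,\qquad \tfrac{d}{dt}(\delta_i+\Gamma_i\Delta_i)=\Omega_i^c\delta_i-\Gamma_i\Delta_i.$$
Both claims follow. ∎

To choose the gains, put $\bar Q=\sum_i\bar Q_i$. Let $\gamma_c$ be the infimum of those $\gamma>0$ for which some $X>0$ satisfies
$$2x'X(Ax+Bw)+x'\bar Qx-\gamma^2\|w\|^2<0\quad\text{for all nonzero }(x,w)\in\ker[C\ \,D].\tag{11}$$
This is a single LMI in an $n\times n$ unknown.

The projection lemma [14] states that $\Psi+U'\Lambda V+V'\Lambda'U<0$ is solvable for $\Lambda$ if and only if $\Psi$ is negative definite on $\ker U$ and on $\ker V$. The form in (11) is negative definite on $\{x=0\}$. Hence (11) holds exactly when some $\Lambda$ gives
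$$2x'X\big(Ax+Bw-\Lambda(Cx+Dw)\big)+x'\bar Qx-\gamma^2\|w\|^2<0\quad\text{for all }(x,w)\ne0.\tag{12}$$
Thus $\gamma_c$ is the optimal level of a centralized Luenberger filter for (1).

**Lemma 2.** (a) If $\mathbf G$ is strongly connected and (11) holds, there are gains for which $\mathcal A$ is Hurwitz and
$$\sum_i\int_0^\infty (z_i^0)'\bar Q_iz_i^0\,dt\le x_0'Xx_0+\gamma^2\|w\|_2^2.$$
(b) On any digraph, if $(A,C_{\mathbf S})$ is detectable for every source component, there are gains for which $\mathcal A$ is Hurwitz.

*Proof.* (a) Partition $\Lambda=[\Lambda_1\ \cdots\ \Lambda_N]$ and set $\tilde L_i=N\Lambda_i$, $\tilde K_i=k\theta_iI$. We omit the superscript $0$. By (G1),
$$\tfrac d{dt}\langle z\rangle=(A-\Lambda C)\langle z\rangle+(B-\Lambda D)w-\sum_i\Lambda_iC_iz_i^\perp.$$
Also, $\dot z^\perp+kWz^\perp$ is a linear function of $(z,w)$ that does not depend on $k$. Let $V=\langle z\rangle'X\langle z\rangle+\|z^\perp\|^2$. By (12), there are $\alpha,c>0$ independent of $k$ such that
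$$\begin{aligned}\dot V+\sum_iz_i'\bar Q_iz_i-\gamma^2\|w\|^2\le{}&-\alpha\big(\|\langle z\rangle\|^2+\|w\|^2\big)-2k\sigma\|z^\perp\|^2\\&+c\|z^\perp\|\big(\|\langle z\rangle\|+\|z^\perp\|+\|w\|\big).\end{aligned}$$
The right side is negative definite for large $k$. This gives stability, and integration gives the bound because $V(0)=x_0'Xx_0$.

(b) For each source component, take $\Lambda$ with $A-\Lambda C_{\mathbf S}$ Hurwitz. A Lyapunov equation gives (12) for that component with $\gamma$ large, so (a) applies to it. On $\mathbf F$ take $\tilde L_i=0$ and $\tilde K_i=kI$. Then $\mathcal A$ is block triangular. Its remaining diagonal block, $I\otimes A-k\mathcal L_{\mathbf{FF}}\otimes I$, is Hurwitz for large $k$ by (G2). ∎

### B. A median tracker with arbitrarily small gain

Fix a source component $\mathbf S$ and put $\ell=|\mathbf S|$. Let $\mathbf O=\mathbf S$ if $\ell$ is odd, and let $\mathbf O$ be $\mathbf S$ with one node removed otherwise. Write $\alpha_i$ for the indicator of $\mathbf O$, and $\operatorname{med}p$ for the median of $(p_i)_{i\in\mathbf O}$. The median is 1-Lipschitz in the maximum norm. The function
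$$\operatorname{sat}_r(u)=\max\{-|r|,\min\{u,|r|\}\}$$
is 1-Lipschitz in each of $r$ and $u$.

Suppose node $i$ knows a scalar signal $p_i$ and its derivative. With $k=21\ell^3/\sigma$ and any $\lambda>0$, it runs
$$\begin{aligned}
\dot r_i&=-\lambda\big[k(Wr)_i+r_i\big]+\ell|\dot p_i|,\\
\dot h_i&=-\lambda\big[k(Wh)_i+h_i-2\ell|p_i|\big],\\
\dot v_i&=-\lambda\Big[k(Wv)_i-4\ell\alpha_i\operatorname{sat}_{r_i}(p_i-v_i)+\tfrac1{5\ell}\big(v_i-\operatorname{sat}_{h_i}(v_i)\big)\Big].
\end{aligned}\tag{13}$$
The threshold $r_i$ limits the pull of an outlier. It grows when the signals move and decays when they settle, so a constant outlier leaves no bias. The term containing $h_i$ provides internal stability.

**Lemma 3.** Let $p$ be locally absolutely continuous. If $p(0)=0$ and (13) starts at zero, then
$$|v_i(t)-\operatorname{med}p(t)|\le3\int_0^te^{-\lambda(t-\tau)}|\dot p(\tau)|_1\,d\tau\qquad(i\in\mathbf S,\ t\ge0).\tag{14}$$
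If $p$ and $\dot p$ decay exponentially, then so does $(r,h,v)$, from any initial state.

*Proof.* Rescaling time reduces (14) to the case $\lambda=1$. Put $m=\operatorname{med}p$, $d=\langle v\rangle-m$ and $\rho=\langle r\rangle$. Differential inequalities below hold almost everywhere.

*Step 1: the thresholds.* The off-diagonal entries of $-W$ are nonnegative, so $r,h\ge0$. By (G1),
$$\dot\rho=-\rho+|\dot p|_1,\qquad \|r^\perp\|\le\|r\|\le\ell\rho,\qquad \tfrac d{dt}\|r^\perp\|\le-21\ell^3\|r^\perp\|+\ell|\dot p|_1.\tag{15}$$
In particular, $\rho$ is the integral in (14).

*Step 2: the stabilizing term.* The matrices $R=(I+kW)^{-1}$ and $e^{-kWt}$ are doubly stochastic. On zero-mean vectors, $R$ has norm at most $(1+k\sigma)^{-1}$. Hence every entry of $R$ is at least $1/\ell-(1+k\sigma)^{-1}\ge1/(2\ell)$. Every entry of $h^*=2\ell R|p|$ is therefore at least $|p|_1\ge|m|$.

We have $\dot h=-(I+kW)(h-h^*)$, $|\dot h^*|_1\le2\ell|\dot p|_1$ and $h(0)=h^*(0)=0$. Variation of constants gives $|h-h^*|_1\le2\ell\rho$. Consequently $q_i=v_i-\operatorname{sat}_{h_i}(v_i)$ satisfies
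$$|q_i|=\max\{0,|v_i|-h_i\}\le|v_i-m|+2\ell\rho.$$

*Step 3: an invariant region.* Define
$$U_1=|d|+\frac{\|r^\perp\|}{\ell}-2\rho,\qquad U_2=\|v^\perp\|-\frac{\rho}{4\ell},\qquad U=\max\{0,U_1,U_2\}.$$
These definitions and Step 2 give
$$|v_i-m|\le3\rho+2U,\qquad \frac{|q_i|}{5\ell}\le\rho+U.\tag{16}$$

Suppose $U_1>0$. Then $|d|>\rho$ by (15). If $d>\rho$, at least $(|\mathbf O|+1)/2$ nodes of $\mathbf O$ have $p_i-\langle v\rangle<-\rho$. The case $d<-\rho$ is symmetric. In both cases
$$\operatorname{sign}(d)\sum_{i\in\mathbf O}\operatorname{sat}_\rho(p_i-\langle v\rangle)\le-\rho.$$
Replacing $\rho,\langle v\rangle$ by $r_i,v_i$ changes the sum by at most $\ell(\|r^\perp\|+\|v^\perp\|)$. Average the last equation of (13), and use $|\dot m|\le|\dot p|_1$ and $4\ell\|v^\perp\|\le\rho+4\ell U$. This gives
$$\begin{aligned}\tfrac d{dt}|d|&\le-4\rho+4\ell\|r^\perp\|+4\ell\|v^\perp\|+\rho+U+|\dot p|_1\\&\le-2\rho+4\ell\|r^\perp\|+(4\ell+1)U+|\dot p|_1.\end{aligned}$$
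On adding the derivative of $\|r^\perp\|/\ell-2\rho$ from (15), the terms in $\rho$ and $|\dot p|_1$ cancel:
$$\dot U_1\le(4\ell-21\ell^2)\|r^\perp\|+(4\ell+1)U\le(4\ell+1)U.$$

Suppose $U_2>0$. By (13), (15) and (16),
$$\begin{aligned}\dot U_2&\le-21\ell^3\|v^\perp\|+4\ell^2\rho+\ell(\rho+U)+\frac\rho{4\ell}\\&\le\Big(-\frac{21}4\ell^2+4\ell^2+\ell+\frac1{4\ell}\Big)\rho+\ell U\le\ell U.\end{aligned}$$

The function $U$ is locally absolutely continuous, and almost everywhere its derivative equals that of a term attaining the maximum. Thus $\dot U\le(4\ell+1)U$. Since $U(0)=0$, Gronwall's inequality gives $U\equiv0$, and (16) gives (14).

For the last claim, $r$ and $h$ obey stable linear equations with exponentially decaying inputs. The equation for $v$ has the Hurwitz matrix $-\lambda(kW+I/(5\ell))$ and an input bounded by $c(\|r\|+\|h\|)$. ∎

### C. Estimating the filtered attack

Each node runs the filters
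$$\dot a_i=-a_i+g_i,\qquad\dot b_i=-b_i+(I+A)\bar\zeta_i.\tag{17}$$
Let $\chi_i=\bar\zeta_i-b_i+(\mathcal L(a+\varphi))_i$. The term $Bw$ in (4) is common to all nodes, so $\dot{\bar\zeta}_i=A\bar\zeta_i-(\mathcal L(g+f))_i$. It follows that $\dot\chi_i=-\chi_i$. For a family $u$, a node that receives $u_j+a_j$ from its neighbours can therefore compute
$$\Phi_i[u]:=(\mathcal L(u+a))_i+\bar\zeta_i-b_i=(\mathcal L(u-\varphi))_i+\chi_i.\tag{18}$$
When the observers and the detector start at zero, $\chi\equiv0$ for every $x_0$ and $w$.

The estimate $\hat\varphi_i$ is defined in one of three ways.

*1) Source components with $2\kappa_{\mathbf S}<|\mathbf S|$.* Pick any $i_0\in\mathbf S$; this node may be attacked. Set
$$p_{i_0}=0,\qquad \dot p_i=-\lambda\Phi_i[p]\quad(i\ne i_0),\qquad \hat\varphi_i=p_i-v_i.\tag{19}$$
Here $v$ is obtained by running (13) on each coordinate of $p$. The derivative $\dot p_i$ is available from (19), so no signal is differentiated.

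*2) Other source components with $\operatorname{rank}C_{\mathbf S}=n$.* With $\beta$ large, set
$$\begin{gathered}\dot e_i^*=Ae_i^*-g_i-\hat\varphi_i+\beta\mu_i,\qquad\dot{\hat\varphi}_i=-\beta\mu_i,\\ \mu_i=C_i'(\zeta_i-C_ie_i^*)+\theta_i\big(\bar\zeta_i-(\mathcal Le^*)_i\big).\end{gathered}\tag{20}$$

*3) Nodes in $\mathbf F$.* Set
$$\dot{\hat\varphi}_i=-\lambda\Phi_i[\hat\varphi].\tag{21}$$

The complete detector has at most $7n+\dim\omega_i$ states at node $i$ and broadcasts at most $5n$ signals from it. The largest counts occur in case 1, where the broadcast is $(p_i+a_i,r_i,h_i,v_i,\hat e_i)$.

**Lemma 4.** Suppose every source component falls under case 1 or case 2.

(a) If $w=0$ and $f=0$, then $\Delta$ decays exponentially from any initial state.

(b) With the detector started at zero, $\|\Delta\|_2\le c(\|x_0\|+\|w\|_2+\|\nu\|_2)$ for every admissible attack.

(c) If, in addition, all source components fall under case 1 and the attack is stationary, then $\Delta$ does not depend on $x_0$ or $w$. Moreover, $\|\Delta\|_2\le c\lambda^{-1}\|\nu\|_2$ with $c$ independent of $\lambda$.

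*Proof. Case 1.* Let $\mathbf T=\mathbf S\setminus\{i_0\}$ and $\varepsilon_i=p_i-\varphi_i+\varphi_{i_0}$, so that $\varepsilon_{i_0}=0$. When $\chi=0$,
$$\dot p_i=-\lambda(\mathcal L\varepsilon)_i,\qquad\dot\varepsilon_i=-\lambda(\mathcal L\varepsilon)_i-\dot\varphi_i+\dot\varphi_{i_0}\qquad(i\in\mathbf T).$$
By (G2), $\int_0^\infty\|e^{-\lambda\mathcal L_{\mathbf{TT}}t}\|\,dt\le c/\lambda$. Young's convolution inequality and Lemma 3 then give, in turn,
$$\|\varepsilon\|_2\le\frac c\lambda\|\dot\varphi\|_2,\qquad\|\dot p\|_2\le c\|\dot\varphi\|_2,\qquad\|v_i-\operatorname{med}p\|_2\le\frac c\lambda\|\dot\varphi\|_2.$$
Here $c$ is independent of $\lambda$, and medians are coordinatewise. Since $\operatorname{med}p+\varphi_{i_0}=\operatorname{med}(\varphi+\varepsilon)$,
$$\Delta_i=-\varepsilon_i+(v_i-\operatorname{med}p)+\operatorname{med}(\varphi+\varepsilon).$$
The Lipschitz property of the median now yields
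$$\|\Delta_i-\operatorname{med}\varphi\|_2\le c\lambda^{-1}\|\dot\varphi\|_2.\tag{22}$$

For either parity of $|\mathbf S|$, the inequality $2\kappa_{\mathbf S}<|\mathbf S|$ implies $2\kappa_{\mathbf S}<|\mathbf O|$. Hence $\operatorname{med}f(t)=0$ almost everywhere, and
$$\|\operatorname{med}\varphi\|_2\le\|\varphi-f\|_2=\|\dot\varphi\|_2.$$
For a stationary attack, a majority of the $\varphi_i$, $i\in\mathbf O$, vanish identically, so $\operatorname{med}\varphi\equiv0$. With (7) and (22), this proves the bounds in (b) and (c) on $\mathbf S$.

For (a), we have $\dot p_{\mathbf T}=-\lambda(\mathcal L_{\mathbf{TT}}p_{\mathbf T}+\chi_{\mathbf T})$ and $\dot\chi=-\chi$. Thus $p$ and $\dot p$ decay exponentially, and Lemma 3 applies.

*Case 2.* Put $\mathbf A=I\otimes A$ and $M=\operatorname{diag}(C_i'C_i)+W\otimes I$. The form $\psi'M\psi$ is nonnegative, and vanishes only if all $\psi_i$ equal one vector of $\ker C_{\mathbf S}$. So $M+M'>0$.

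On $\mathbf S$, let $\psi=e-e^*$ and $\pi=\psi+\Delta$. Apart from inputs that are linear in $w$ and $\dot\varphi$, equations (4) and (20) give
$$\dot\psi=(\mathbf A+I-\beta M)\psi-\pi,\qquad\dot\pi=(\mathbf A+I)\psi-\pi.$$
Along this system, the derivative of $\frac12(\|\psi\|^2+\|\pi\|^2)$ is
$$\psi'(\mathbf A+I-\beta M)\psi+\pi'\mathbf A\psi-\|\pi\|^2.$$
This is negative definite for large $\beta$. Exponential stability and (7) prove (a) and (b) on $\mathbf S$.

*Nodes in $\mathbf F$.* Here $\dot\Delta_i=-\lambda(\mathcal L\Delta)_i+\dot\varphi_i+\lambda\chi_i$, so (a) follows from (G2). Let $\Delta_{\rm src}$ collect the errors on the source components. When $\chi=0$, (G2) also gives
$$\|\Delta_{\mathbf F}\|_2\le c\big(\|\Delta_{\rm src}\|_2+\lambda^{-1}\|\dot\varphi\|_2\big),$$
with $c$ independent of $\lambda$. This proves the remaining bounds.

Finally, (18) shows that (19) and (21) are driven by $\varphi$ alone when $\chi=0$. This gives the independence claimed in (c). ∎

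### D. A lower bound for arbitrary detectors

The next lemma shows that nonlinearity cannot reduce the level below $\gamma_c$. Its proof uses semidefinite duality in the manner of [15].

**Lemma 5.** If a detector satisfies (6) for $f=0$, then $\gamma\ge\gamma_c$.

*Proof.* Taking $x_0=0$ and $w=0$ in (6) shows that zero innovations produce $\hat e=0$ almost everywhere. If $y=0$ on $[0,T]$, then $\hat x$ and the innovations vanish there. Causality then gives $z_i=x$ on $[0,T]$. Setting $w=0$ after time $T$, we obtain
$$\int_0^T(x'\bar Qx-\gamma^2\|w\|^2)\,dt\le\gamma^2x_0'Px_0\quad\text{whenever }Cx+Dw=0\text{ on }[0,T].\tag{23}$$

Suppose (11) is infeasible at some $\gamma_1>\gamma$. As $X>0$ varies, the forms in (11), restricted to $\ker[C\ \,D]$, make up a convex set that misses the open cone of negative definite forms. Separating the two sets gives a nonzero matrix
$$Z=\begin{bmatrix}Z_1&Z_2'\\Z_2&Z_3\end{bmatrix}\ge0,\qquad[C\ \,D]Z=0,$$
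such that $\operatorname{tr}(XY)+\operatorname{tr}(\bar QZ_1)\ge\gamma_1^2\operatorname{tr}Z_3$ for all $X>0$. Here $Y=AZ_1+BZ_2+(AZ_1+BZ_2)'$. It follows that
$$Y\ge0,\qquad\operatorname{tr}(\bar QZ_1)\ge\gamma_1^2\operatorname{tr}Z_3.\tag{24}$$

Let $F=Z_2Z_1^+$, where $+$ denotes the pseudoinverse, and put $A_F=A+BF$ and $Q_F=\bar Q-\gamma^2F'F$. Since $Z\ge0$, we have $Z_2=FZ_1$ and $FZ_1F'\le Z_3$. Hence $(C+DF)Z_1=0$ and $Y=A_FZ_1+Z_1A_F'$.

If $Z_1u=0$, then $u'Yu=0$, so $0=Yu=Z_1A_F'u$. Thus the range $\mathcal X$ of $Z_1$ is $A_F$-invariant and contains the range of $Y$. We may therefore apply (23) with $x_0\in\mathcal X$ and $w=Fx$. This gives, as quadratic forms on $\mathcal X$,
$$\Psi(t):=\int_0^te^{A_F'\tau}Q_Fe^{A_F\tau}\,d\tau\le\gamma^2P.$$

Let $\Sigma(t)=e^{-A_Ft}Z_1e^{-A_F't}$. Both $\Sigma$ and $-\dot\Sigma=e^{-A_Ft}Ye^{-A_F't}$ are positive semidefinite with range in $\mathcal X$. Also, $\operatorname{tr}(\dot\Psi\Sigma)=\operatorname{tr}(Q_FZ_1)$. Integration by parts gives
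$$T\operatorname{tr}(Q_FZ_1)=\operatorname{tr}\big(\Psi(T)\Sigma(T)\big)-\int_0^T\operatorname{tr}(\Psi\dot\Sigma)\,dt\le\gamma^2\operatorname{tr}(PZ_1).$$
Letting $T\to\infty$ shows that $\operatorname{tr}(Q_FZ_1)\le0$, and so $\operatorname{tr}(\bar QZ_1)\le\gamma^2\operatorname{tr}Z_3$. Together with (24), this forces $Z_3=0$ and then $Z_1=0$. Hence $Z=0$, a contradiction. ∎

### E. The main results

**Theorem 1.** Let $\mathbf G$ be any digraph, with admissible attacks as in Assumption 1. Problem 1 has a solution for some finite $\gamma$ if and only if every source component $\mathbf S$ satisfies both of the following conditions:

1. $(A,C_{\mathbf S})$ is detectable;
2. $\operatorname{rank}C_{\mathbf S}=n$ or $2\kappa_{\mathbf S}<|\mathbf S|$.

When they hold, the detector (8), (13), (17), (19)–(21), with the gains of Lemma 2, is a solution for every $\lambda>0$. When they fail, no causal detector satisfies (6), even for stationary attacks only. A linear detector can satisfy (6) only if $\operatorname{rank}C_{\mathbf S}=n$ for every $\mathbf S$ with $\kappa_{\mathbf S}\ge1$.

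*Proof. Sufficiency.* Make $\mathcal A$ Hurwitz by Lemma 2(b). Property (i) follows from Lemmas 1 and 4(a). The transfer functions in (10) are stable and proper, so Lemma 4(b) gives (6) with $P=I$ and some finite $\gamma$.

*Necessity.* The estimates at the nodes of $\mathbf S$ depend only on the innovations in $\mathbf S$. As in Lemma 5, they vanish when those innovations vanish.

If $(A,C_{\mathbf S})$ is not detectable, choose $x_0$ with $C_{\mathbf S}e^{At}x_0\equiv0$ and $e^{At}x_0\notin L_2$. For $w=0$ and $f=0$, the innovations in $\mathbf S$ vanish. Then $z_i=x\notin L_2$ on $\mathbf S$, contrary to (6).

Next suppose $0\ne u\in\ker C_{\mathbf S}$. Take $x_0=0$ and $w=0$, and put
$$x^*(t)=(1-e^{-t})u,\qquad f^*=\dot x^*-Ax^*.$$
The signal $f^*$ is a constant plus a decaying exponential. Applying it at every node of $\mathbf S$ gives $\hat x_i=x^*$ and zero innovations on $\mathbf S$. Call this the common attack.

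If $2\kappa_{\mathbf S}\ge|\mathbf S|$, split $\mathbf S$ into two parts of size at most $\kappa_{\mathbf S}$. Consider the attack equal to $f^*$ on the first part, and the attack equal to $-f^*$ on the second, each being zero elsewhere. Both are admissible and stationary, and their difference is the common attack. By linearity of (3), they produce the same innovations on $\mathbf S$, and hence the same $\hat e_i$ there. Their errors $e_i$ differ by $x^*\notin L_2$, so (6) fails for one of them.

Finally, let the detector be linear and $\kappa_{\mathbf S}\ge1$. The common attack is a sum of admissible single-node attacks, each of which gives $z\in L_2$. By superposition it also gives $z\in L_2$. But it gives $z_i=-x^*$ on $\mathbf S$, a contradiction. ∎

Under condition 1, the vector $u$ in this proof has $Au\ne0$, so $f^*\notin L_2$. The obstruction therefore affects the attack estimates as well as the state estimates.

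**Theorem 2.** Suppose that every source component has $(A,C_{\mathbf S})$ detectable and $2\kappa_{\mathbf S}<|\mathbf S|$, and restrict Problem 1 to stationary attacks. Take any gains for which (9) is stable and
$$\sum_i\int_0^\infty(z_i^0)'\bar Q_iz_i^0\,dt\le\gamma_0^2\big(x_0'Px_0+\|w\|_2^2\big).$$
Then for every $\epsilon>0$ and all sufficiently large $\lambda$, the detector of Theorem 1 has the following properties.

(a) The estimates $\hat\omega_i$ do not depend on $x_0$ or $w$, and
$$\sum_i\int_0^\infty\delta_i'Q_i\delta_i\,dt\le\epsilon^2\|\nu\|_2^2.$$

(b) It solves Problem 1 with $\gamma^2=\gamma_0^2+\epsilon^2$.

If $\mathbf G$ is also strongly connected, the infimum of $\gamma$ over all detectors equals $\gamma_c$.

*Proof.* Let $\|(z,\delta)\|_Q$ denote the square root of the left side of (6). By (10) and Lemma 4(c), $\delta$ does not depend on $x_0$ or $w$, and
$$\|(z-z^0,\delta)\|_Q\le c\lambda^{-1}\|\nu\|_2,$$
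with $c$ independent of $\lambda$. Taking $\lambda\ge c/\epsilon$ proves (a), since $\omega$ depends only on $f$. The triangle inequality gives
$$\|(z,\delta)\|_Q\le\gamma_0\big(x_0'Px_0+\|w\|_2^2\big)^{1/2}+\epsilon\|\nu\|_2.$$
The Cauchy–Schwarz inequality then gives (6) at the level stated in (b). Property (i) holds by Theorem 1.

On a strongly connected graph, Lemma 2(a) provides every $\gamma_0>\gamma_c$, with $P=\gamma_0^{-2}X$. Lemma 5 gives the matching lower bound. ∎

In particular, under the hypotheses of Theorem 2 the residuals are identically zero when no node is attacked, whatever the disturbances.

For an example, place $N\ge3$ nodes on a directed cycle, and let
$$\dot x_1=x_2,\qquad\dot x_2=\xi,\qquad y_i=x_1+\xi_i.$$
Every node observes the plant, but $\operatorname{rank}C=1<2$. By Theorem 1, no linear detector tolerates a single attacked node, so the design of [1] fails for every $\gamma$. The present detector tolerates $\lfloor(N-1)/2\rfloor$ attacked nodes, and no detector tolerates more. For stationary attacks, its level can be brought arbitrarily close to $\gamma_c$.

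## IV. Conclusion

For the model of [1], $H_\infty$ detection of biasing attacks is possible exactly when each source component detects the plant and has either full sensor rank or an unattacked majority. On a strongly connected graph, attacks on a fixed minority do not raise the infimal level above that of centralized attack-free filtering.

In the other solvable cases we prove a finite level but do not determine the infimum. The gains are computed centrally and grow as the level approaches $\gamma_c$. As in [1], links are ideal, detectors are trusted, and (6) refers to a detector started at zero. Extending the result to the noisy links and attacked detectors of [4] is left open.
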